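\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{appxlem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\Ne}{\mathcal{N}}
\newcommand{\Lo}{\mathcal{L}_{\mathbb{P}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\eps}{\epsilon}
\title{How Many Bits Does Kernel PCA Need?\\ The Exact Memory vs.~Statistical Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

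\begin{abstract}
Approximate kernel methods give up accuracy to save time and memory. For kernel principal component analysis (KPCA), this trade-off has been studied one approximation at a time, mostly through sufficient conditions on the number of random features or landmarks. We determine the trade-off for memory over all methods. For covariance operators $\Sigma$ with any given infinite spectrum, the minimax number of bits needed to represent the top $\ell$ principal components with mean squared error $t$ is
$(1+o(1))\frac{\ell}{2}\log_2\det(I+\Sigma/t)$ as $t\to0$.
The upper bound holds for every bounded kernel and is attained from a finite sample by storing an index into a list of random features. The lower bound holds for arbitrary nonlinear models, even with unlimited data, computation and shared randomness. It is proved for the linear kernel in high dimension and, up to a constant under polynomial decay, for the Gaussian kernel. We also give a one-pass algorithm that attains this memory and the accuracy of empirical KPCA together, up to logarithmic factors. In particular, if the eigenvalues decay as $i^{-\alpha}$, order $n^{1/\alpha}$ bits are necessary and sufficient to store components with the $1/n$ error of empirical KPCA, whereas the known guarantees for random feature KPCA use order $n$ features. The lower bound rests on the entropic Brascamp--Lieb inequality.
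\end{abstract}

\section{Introduction}
Let $X$ have distribution $\Pb$ on a space $\X$, and let $\Hk$ be a reproducing kernel Hilbert space (RKHS) with kernel $k$. Kernel PCA \citep{SSM98} represents a point $x$ by $(\phi_1(x),\ldots,\phi_\ell(x))$, where the $\phi_a$ are the leading eigenfunctions of the covariance operator $\Sigma$ of $k(\cdot,X)$. Its empirical version (EKPCA) estimates this representation from $n$ observations with mean squared error $O(1/n)$. To evaluate the estimate at a new point, however, one has to keep the whole sample.

\citet{SS22} asked how much of the cost of EKPCA can be removed without statistical loss. They replaced $k$ by its approximation with $m$ random features \citep{RR08}. As the approximate eigenfunctions need not lie in $\Hk$, they compared the two methods in $L^2(\Pb)$. Their bounds contain an approximation term of order $1/m$, and they left open whether the resulting requirement on $m$ is sharp.

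Measuring the error in $L^2(\Pb)$ has a further consequence. Any procedure that returns $\ell$ functions can now be scored, whether it uses random features, landmarks, hash tables or a neural network. The trade-off can therefore be studied for all methods at once, provided that cost is expressed in a unit they share. We use the number of data-dependent bits that a method retains. The answer turns out to be $\ell$ times the \emph{information gain}
\begin{equation}\label{eq:gamma}
\gamma(t):=\frac12\log_2\det(I+\Sigma/t)=\frac12\sum_{i\ge1}\log_2\Big(1+\frac{\lambda_i}{t}\Big),
\end{equation}
where $t$ is the mean squared error per component and $(\lambda_i)_i$ are the eigenvalues of $\Sigma$. Thus even the first principal component, which is as smooth relative to $\Sigma$ as a function can be, has a cost that depends on the entire spectrum.

\subsection{Contributions}
\emph{(i)} We prove that no method attains error $t$ with fewer than $(1-o(1))\ell\gamma(t)$ bits on all distributions with a given spectrum (Theorem~\ref{thm:lower}). The bound is unconditional: it restricts neither the form of the model nor its access to the kernel. It holds for the linear kernel on a Hilbert ball. For the Gaussian kernel of any fixed bandwidth we prove a bound of the same order under polynomial decay (Proposition~\ref{pro:gauss}).

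\noindent\emph{(ii)} We show that, for every bounded kernel, any $\ell$ estimators in the unit ball of $\Hk$ can be stored in about $\ell\gamma(t)$ bits with additional error at most $t+4/n$ (Theorem~\ref{thm:upper}). This determines the minimax trade-off, including its constant (Corollaries~\ref{cor:exact} and~\ref{cor:decay}). The same order governs the excess reconstruction error in the sense of \citet{SS22} (Corollary~\ref{cor:er}).

\noindent\emph{(iii)} We give a one-pass algorithm that reaches error $t$ from $\tilde O(1/t)$ observations with $\tilde O(\gamma(t))$ bits of working memory (Theorem~\ref{thm:stream}). Up to logarithmic factors, learning the components therefore takes no more memory than storing them and no more data than the guarantee for EKPCA requires.

\subsection{Related work}
For fixed $\ell$ and error $t$, the guarantees of \citet{SS22} use order $1/t$ features, and the streaming algorithm of \citet{UMMA18} uses $\tilde O(1/t)$ words for excess risk $t$. Nystr\"om KPCA \citep{SSRR20,StS22} stores data points, so its size grows with the dimension of the data. \citet{B17} showed that $\tilde O(\tr\Sigma(\Sigma+t)^{-1})$ features, sampled according to their leverage, approximate any function in the unit ball of $\Hk$. The order of our upper bound can be read off from that result up to logarithmic factors. The converse, the constant and the one-pass algorithm are, to our knowledge, new.

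Existing lower bounds address different questions. Those of \citet{B17} concern linear spans that must approximate the whole unit ball. Those of \citet{CMS15} restrict access to the kernel. The space bound of \citet{W14} applies to algorithms that output a subspace of $\R^d$, and is linear in $d$; it does not apply when only the scores are required. The closest result is due to \citet{HLPS19}: with $B$ bits of communication, the minimax squared error for estimating a correlation is $(1+o(1))/(2B\log2)$. This has the form of \eqref{eq:gamma} for a flat spectrum of unit trace and infinite dimension. Related dimension-free bounds for inner products and linear models are given by \citet{AK17} and \citet{ADFS19}. These results do not account for spectral decay.

Our proofs use several known ideas. The quantity \eqref{eq:gamma} arises as a relative entropy in the analysis of Gaussian process prediction \citep{SKF08,SKKS10}. Coding a model by its index among samples from a prior is channel simulation \citep{HJMR10,LE18}, which was applied to model compression by \citet{HPH19}. Similar Gaussian random coding calculations for linear decoders appear in \citet{HOP26}. We also use the entropic form of the Brascamp--Lieb inequality \citep{CC09}, the leave-one-out argument of \citet{MR22}, streaming variance reduction \citep{FGKS15}, resampled features \citep{XLS15} and the noisy power method \citep{HP14}.

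\section{Definitions \& Notation}
For a function $g$ on $\X$, let $\|g\|_\Pb^2:=\Var g(X)$. This is the norm of $L^2_0(\Pb)$, the space $L^2(\Pb)$ modulo constants. We write $f\otimes g$ for the operator $h\mapsto\langle g,h\rangle f$, $\|v\|_A^2:=\langle v,Av\rangle$, and $(e_i)_i$ for the standard basis of $\R^D$. The logarithm is natural unless a base is shown. Entropy $H$, mutual information $I(\cdot\,;\cdot)$ and relative entropy $\KL$ are in nats. The length of a binary word $M$ is $|M|$. The letters $c,C$ denote positive constants that may change between occurrences, and $\tilde O$ hides powers of $\log(1/t)$. All maps are assumed measurable.

The effective dimension is $\Ne(t):=\sum_i\lambda_i/(\lambda_i+t)$. We will use the elementary inequalities
\begin{equation}\label{eq:elem}
\frac{x}{1+x}\le\log(1+x)\le x,\qquad \gamma(t/a)\le a\gamma(t),\qquad \Ne(t/a)\le a\Ne(t)\qquad(x\ge0,\ a\ge1).
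\end{equation}

\section{Variants of Kernel PCA: Population, Empirical and Compressed}
\subsection{Population and empirical kernel PCA}
Throughout, we assume the following.
\begin{itemize}
\item[$(A_1)$] The kernel $k$ is measurable, $\Hk$ is separable and $k(x,x)\le1$ for all $x$.
\end{itemize}
If $X'$ is an independent copy of $X$ and $v:=(k(\cdot,X)-k(\cdot,X'))/\sqrt2$, then $\Sigma=\E[v\otimes v]$, $\|v\|_\Hk^2\le2$ and $\tr\Sigma\le1$. Let $(\lambda_i,\phi_i)_i$ be the eigensystem of $\Sigma$, with $\|\phi_i\|_\Hk=1$. Let $\mathfrak I:\Hk\to L^2_0(\Pb)$ be the inclusion. Then $\Sigma=\mathfrak I^*\mathfrak I$, and $T:=\mathfrak I\mathfrak I^*$ has orthonormal eigenfunctions $\psi_i=\mathfrak I\phi_i/\sqrt{\lambda_i}$. When the top $\ell$ eigenvalues are simple, the error of a representation $g=(g_1,\ldots,g_\ell)$ is
$$\Lo(g):=\frac1\ell\sum_{a=1}^\ell\min_{\pm}\|g_a\pm\phi_a\|_\Pb^2 .$$
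EKPCA returns the leading eigenfunctions $\widehat\phi=(\widehat\phi_a)_{a\le\ell}$ of the $U$-statistic $\widehat\Sigma$ that estimates $\Sigma$. Since $\E\|\widehat\Sigma-\Sigma\|_{HS}^2\le C/n$, the Davis--Kahan theorem gives
\begin{equation}\label{eq:ekpca}
\E\Lo(\widehat\phi)\le\frac{C}{n\Delta^2},\qquad \Delta:=\min_{a\le\ell}(\lambda_a-\lambda_{a+1}).
\end{equation}

\subsection{Compressed kernel PCA}
A \emph{scheme} has three parts. The first is a random element $\Theta$, independent of the data, which is available at no cost; the frequencies of random Fourier features are an example. The second is a possibly randomized \emph{encoder}, which sees $\Theta$ and either a sample or $\Pb$ itself, and returns a word $M$ of a prefix code. The third is a \emph{decoder}, which is an arbitrary map $g(x;M,\Theta)\in\R^\ell$. On a class of distributions, the \emph{size} of the scheme is $\sup_\Pb\E|M|$ and its \emph{error} is $\sup_\Pb\E\Lo(g)$. The kernel and the class are known to all three parts.

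Our classes are defined by a sequence $\lambda=(\lambda_i)_i$ such that
\begin{itemize}
\item[$(A_2)$] $\lambda_1>\cdots>\lambda_{\ell+1}\ge\lambda_{\ell+2}\ge\cdots>0$ and $\sum_i\lambda_i\le1$.
\end{itemize}
Let $B_k(t)$ be the infimum of the sizes of schemes with error at most $t$ on the class of all $\Pb$ whose covariance operator has nonzero eigenvalues $\lambda$. We write $B_{\rm lin}(t)$ when $k(x,y)=\langle x,y\rangle$ on the unit ball of a separable infinite-dimensional Hilbert space.

A \emph{Gaussian feature} is a random function $W(x)=\sum_jZ_jh_j(x)$, where $(h_j)_j$ is a fixed orthonormal basis of $\Hk$ and the $Z_j$ are independent standard normal variables. For each $x$ the series converges almost surely, and $\E[W(x)W(y)]=k(x,y)$. The law of $W$ depends on $k$ alone.

\section{Memory vs.~Statistical Trade-off}
\subsection{Upper bound}
The following result (proved in Section~\ref{sec:upper}) compresses any estimator. The stored word consists of a scale and an index into a list of $\ell$-tuples of Gaussian features.

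\begin{theorem}\label{thm:upper}
Suppose $(A_1)$ holds. Let $n\ge2$, $t>0$, and let $\widehat f=(\widehat f_a)_{a\le\ell}$ be computed from $X_1,\ldots,X_n\stackrel{i.i.d.}{\sim}\Pb$, with $\|\widehat f_a\|_\Hk\le1$. There is a scheme, whose encoder uses only the sample and $\Theta$, such that for every $\Pb$:

\noindent(i) $\E|M|\le\ell\gamma(t)+C\big(\ell+\log(1+\gamma(t))\big)$, with $C$ universal;

\noindent(ii) $\E\|g_a-\widehat f_a\|_\Pb^2\le t+4/n$ for each $a$, and $\E\Lo(g)\le\E\Lo(\widehat f)+t+4/n$.
\end{theorem}

\subsection{Lower bound and the exact trade-off}
Our main result (proved in Section~\ref{sec:lower}) shows that no other scheme does better. Part (i) has explicit constants, and part (ii) is sharp.

\begin{theorem}\label{thm:lower}
Suppose $(A_2)$ holds.

\noindent(i) If $t\le\lambda_\ell$ and $\Ne(t)\ge4\ell$, then
$$B_{\rm lin}(t/12)\ge\frac\ell2\sum_{i>\ell}\log_2\Big(1+\frac{\lambda_i}t\Big)-\ell .$$
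(ii) For every $\eps>0$ there is an integer $K$, depending only on $\eps$, such that if $\Ne(t)\ge K\Ne(\lambda_{K\ell})$, then
$$B_{\rm lin}(t)\ge(1-\eps)\frac\ell2\sum_{i>K\ell}\log_2\Big(1+\frac{\lambda_i}t\Big).$$
\end{theorem}

The next two corollaries are proved in Section~\ref{sec:cor}.

\begin{corollary}[Exact trade-off]\label{cor:exact}
Fix $\ell$ and $\lambda$ satisfying $(A_2)$. With the supremum taken over kernels satisfying $(A_1)$,
$$\sup_kB_k(t)\sim B_{\rm lin}(t)\sim\frac\ell2\log_2\det(I+\Sigma/t)\qquad\text{as }t\to0 .$$
If $nt\to\infty$, this size and error are attained by compressing EKPCA on $n$ points. Error $O(1/n)$ is attainable from $n$ points with $O(\gamma(1/n))$ bits for every kernel. For the linear kernel it is not attainable with $o(\gamma(1/n))$ bits.
\end{corollary}

\begin{corollary}[Polynomial and exponential decay of eigenvalues]\label{cor:decay}
Suppose $(A_2)$ holds.

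\noindent(i) If $\lambda_i\sim Ai^{-\alpha}$ with $\alpha>1$, then as $t/\lambda_\ell\to0$, with $\ell$ fixed or growing,
$$B_{\rm lin}(t)\sim\frac{\pi\ell}{2\log2\,\sin(\pi/\alpha)}\Big(\frac At\Big)^{1/\alpha}.$$
(ii) If $\lambda_i\asymp e^{-\tau i}$ and $\ell$ is fixed, then $B_{\rm lin}(t)\sim\ell\log^2(1/t)/(4\tau\log2)$ as $t\to0$.
\end{corollary}

\begin{remark}\label{rem:main}
(i) For fixed $\ell$, matching the rate \eqref{eq:ekpca} costs order $n^{1/\alpha}$ bits under polynomial decay and order $\log^2n$ bits under exponential decay. Below these budgets, more data do not help.

(ii) The lower bound also applies to methods that succeed only occasionally. Suppose a $B$-bit scheme has $\Lo(g)\le t$ with probability at least $\delta$ for every $\Pb$ in the class. An encoder that knows $\Pb$ can run independent copies and report the first success and its index. Hence $B_k(t)\le B+O(\log(2/\delta))$.

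(iii) The result applies to regression as well. If $Y=\phi_1(X)+\text{noise}$, then in the worst case a predictor with excess risk $t$ needs $(1-o(1))\gamma(t)$ bits, although $\phi_1$ lies in the range of every power of $\Sigma$. By Theorem~\ref{thm:upper}, the same number suffices for any target in the unit ball of $\Hk$. In this sense, smoothness relative to $\Sigma$ does not reduce the size of the model.
\end{remark}

\subsection{Gaussian kernel and reconstruction error}
The following result (proved in Section~\ref{sec:gauss}) gives the order of the lower bound for the Gaussian kernel. The matching upper bound is Theorem~\ref{thm:upper}.

\begin{proposition}\label{pro:gauss}
Let $k(x,y)=\exp(-\|x-y\|^2/(2\sigma^2))$ on $\R^d$, with any $\sigma>0$, and let $\ell=1$. For each $\alpha>1$ there are $A,c>0$ such that the following holds for $t\le c$ and all $d\ge d_0(t,\alpha)$. Every scheme with error at most $t$ on the class
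$$\{\Pb:\ \lambda_i\le Ai^{-\alpha}\text{ for all }i,\ \ \lambda_1-\lambda_2\ge c\}$$
has size at least $ct^{-1/\alpha}$.
\end{proposition}

The ``embed and reconstruct'' error of \citet{SS22} is
$$\mathcal S(\mu):=\|(I-P_\mu)T\|_{HS}^2,\qquad P_\mu:=\sum_{a\le\ell}\mu_a\otimes\mu_a,\qquad\mu_a\in L^2(\Pb),$$
where $L_0^2(\Pb)$ is identified with the centered functions. Its minimum is $\sum_{i>\ell}\lambda_i^2$. The next result is proved in Section~\ref{sec:er}.

\begin{corollary}\label{cor:er}
Fix $\ell$ and $\lambda$ satisfying $(A_2)$. Consider schemes that return $\mu$ with $\mathcal S(\mu)\le\sum_{i>\ell}\lambda_i^2+t$ with probability at least $1/2$, for every $\Pb$ with spectrum $\lambda$. As $t\to0$, their least size is $O(\gamma(t))$ for every kernel and at least $c\gamma(t)$ for the linear kernel. The constants depend on $\ell$ and $\lambda$.
\end{corollary}

\subsection{Working memory}
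A one-pass algorithm sees the observations one at a time and may read $\Theta$. Its working memory is the largest number of bits it retains between observations or at the end. Its final state is a word $M$, so the preceding lower bounds apply to it. The following result (proved in Section~\ref{sec:stream}) matches them up to logarithmic factors.

\begin{theorem}\label{thm:stream}
Suppose $(A_1)$ holds and $\Delta>0$. There is a one-pass algorithm which, given $\ell$, $t\le t_0(\ell,\Delta)$ and a bound $\bar\gamma\ge\max(1,\gamma(t))$, reads $\tilde O(1/t)$ observations, uses $\tilde O(\bar\gamma)$ bits of working memory, and returns $g$ with $\Lo(g)\le t$ with probability at least $0.9$. The implied constants depend only on $\ell$ and $\Delta$.
\end{theorem}

\begin{remark}
The algorithm evaluates Gaussian features. If $k(x,y)=\E_\theta[\varphi(x,\theta)\varphi(y,\theta)]$ with $|\varphi|\le1$, as in \citet{SS22}, it can be run instead on the approximate kernel with $m'\asymp1/t$ random features. The operator $T'$ of that kernel satisfies $\E T'=T$ and $\E\|T'-T\|^2_{HS}\le1/m'$. Its principal components therefore have error $O(t)$ in probability, and its expected information gain is at most $\gamma(t)$ by concavity. Its Gaussian features are the finite sums $(m')^{-1/2}\sum_jZ_j\varphi(\cdot,\theta_j)$, so the algorithm needs only a polynomial (in $1/t$) number of operations and evaluations of $\varphi$.
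\end{remark}

\section{Discussion}
We have shown that, in the minimax sense, the information gain is the number of bits needed per principal component, and that a random feature selected using the data attains it. No nonlinear representation has a smaller leading term.

The results have several limits. The lower bounds need a large ambient dimension and are worst-case over distributions with a given spectrum; particular distributions can be cheaper. For the Gaussian kernel we obtain the order but not the constant. The encoder of Theorem~\ref{thm:upper} searches an exponentially long list, while the algorithm of Theorem~\ref{thm:stream} loses logarithmic factors. Whether the exact constant can be attained in polynomial time, or as working memory, remains open.

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
Pair the observations to obtain $N=\lfloor n/2\rfloor$ independent copies $v_1,\ldots,v_N$ of $v$. Define
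$$S=\sum_{j\le N}v_j\otimes v_j,\quad u=(N+1)t,\quad F=u(S+u)^{-1},\quad \nu=\tr(I-F),\quad q=\lceil\nu\rceil+1 .$$
Identify a Gaussian feature with its coefficient sequence, whose law is $N(0,I)$. Given the sample, let $Q_a=N(\sqrt q\,\widehat f_a,F)$. This differs from $N(0,I)$ only on a finite-dimensional subspace, and
$$\KL(Q_a\,\|\,N(0,I))=\tfrac12\big(q\|\widehat f_a\|_\Hk^2-\nu-\log\det F\big)\le1+\tfrac12\log\det(I+S/u).$$
Hadamard's inequality in an eigenbasis of $\Sigma$ and Jensen's inequality give $\E\log\det(I+S/u)\le\log\det(I+\Sigma/t)$. By \eqref{eq:elem}, the same bound holds for $\E\nu$.

Let $\Theta$ be an infinite list of independent $\ell$-tuples of Gaussian features. Lemma~\ref{lem:sim} selects an index at which the tuple $(W_1,\ldots,W_\ell)$ has conditional law $Q_1\times\cdots\times Q_\ell$. The encoder writes this index and $q$ in the Elias code, which uses at most $\log_2j+2\log_2(1+\log_2j)+1$ bits for the integer $j$. Jensen's inequality then yields (i).

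The decoder returns $g_a=W_a/\sqrt q$. Given the sample, $g_a$ has mean $\widehat f_a$, and the expectation of $\|g_a-\widehat f_a\|_\Pb^2$ is $\tr(\Sigma F)/q$. Let $v_{N+1}$ be one more copy of $v$, and put
$$S_+=S+v_{N+1}\otimes v_{N+1},\qquad l_j=\langle v_j,(S_++u)^{-1}v_j\rangle .$$
Then $\sum_{j\le N+1}l_j\le\nu+1\le q$. The Sherman--Morrison formula gives $\langle v_{N+1},(S+u)^{-1}v_{N+1}\rangle\le(1+2/u)l_{N+1}$. By exchangeability, with $0/0=0$,
$$\E\frac{\tr(\Sigma F)}q=\E\frac{u\langle v_{N+1},(S+u)^{-1}v_{N+1}\rangle}{q}\le(u+2)\,\E\frac{l_{N+1}}{\sum_jl_j}\le\frac{u+2}{N+1}\le t+\frac4n .$$
This is the first claim in (ii). The second follows on choosing the signs that are optimal for $\widehat f$, because $g_a-\widehat f_a$ is conditionally centered.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
The hard distributions are mixtures of small clusters, one for each lower eigenvalue, placed in a random position in a space of large dimension. To evaluate the principal components, the decoder must locate a point within its cluster. Lemma~\ref{lem:bl} will show that the amounts of information needed for different clusters add up.

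\paragraph{A reduction.} Let $D>\ell$, and let $Q$ be a finite measure on the unit sphere of $\R^D$ with
\begin{equation}\label{eq:dom}
\int ww^\top\,dQ(w)\prec\Lambda:=\operatorname{diag}(\lambda_1,\ldots,\lambda_D).
\end{equation}
Suppose a scheme for the linear kernel has size $B$ and error strictly less than $t'$. We claim that there are a $d\times D$ standard Gaussian matrix $G$ independent of $\Theta$, a discrete variable $M$, and maps $\widehat w_a(\cdot\,;M,\Theta):\R^d\to[-1,1]$ such that
\begin{equation}\label{eq:red}
H(M\mid\Theta)\le(B+\ell)\log2,\qquad \E\int\sum_{a\le\ell}\big(\widehat w_a(Gw)-w_a\big)^2dQ(w)\le\ell t' .
\end{equation}

To see this, fix $\delta>0$ and let $U=G(G^\top G)^{-1/2}$. Since $G^\top G/d\to I$, the event $\mathcal G$ that $\|Gw/\|Gw\|-Uw\|\le\delta$ for all unit $w$ has probability tending to one as $d\to\infty$. Put $x(w)=Gw/\|Gw\|$ on $\mathcal G$ and $x(w)=Uw$ otherwise. Let $Q'$ be the image of $Q$ under $x(\cdot)$, symmetrized under $x\mapsto-x$. Its second moment matrix $S'$ is supported on the range of $U$ and is within $2\delta$ of $U(\int ww^\top dQ)U^\top$ in operator norm. For small $\delta$, \eqref{eq:dom} gives $S'\preceq U\Lambda U^\top$.

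Regard $\R^d$ as a subspace of the Hilbert space. Extend $U\Lambda U^\top$ to an operator $\Sigma_G$ with spectrum $\lambda$ by placing the remaining eigenvalues on fixed directions orthogonal to $\R^d$. Diagonalize $\Sigma_G-S'=\sum_jr_j\,f_j\otimes f_j$. Add to $Q'$ the mass $r_j/2$ at each of $\pm f_j$ and the mass $1-\sum_i\lambda_i$ at the origin. The result is a symmetric probability measure $\Pb_G$ on the unit ball with covariance $\Sigma_G$. Its eigenfunctions $\phi_a=\langle Ue_a,\cdot\rangle$ satisfy $|\phi_a(x(w))-w_a|\le\delta$.

Run the scheme on $\Pb_G$, and let $M$ be its word followed by the $\ell$ optimal signs. This gives the entropy bound. Since $\Pb_G$ is symmetric and $\phi_a$ is odd, the odd part of the sign-corrected $g_a$ is within $\min_\pm\|g_a\pm\phi_a\|_{\Pb_G}$ of $\phi_a$ in $L^2(\Pb_G)$. Let $\widehat w_a(y)$ be this odd part at $y/\|y\|$, clipped to $[-1,1]$. If the scheme has error $t''<t'$, the expectation in \eqref{eq:red} is at most $\ell(\sqrt{t''}+\delta)^2+4\ell\Pr(\mathcal G^c)$. Taking $\delta$ small and then $d$ large proves the claim.

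Below, $Q$ is a mixture of the laws of unit vectors $w^{(i)}$ that are independent of $(G,M,\Theta)$. We write
$$\tau_{i,a}:=\E\big(\widehat w_a(Gw^{(i)})-w^{(i)}_a\big)^2 .$$

\paragraph{(i)} Let $J=\{\ell+1,\ldots,D\}$, and let $\omega_i\in[0,1]$, $i\in J$, have sum $N\ge3\ell$. Let $\eta$ be uniform on $[-\sqrt{3/N},\sqrt{3/N}]^\ell$ in the first $\ell$ coordinates, and set
\begin{equation}\label{eq:cluster}
w^{(i)}=\eta+\sqrt{1-\|\eta\|^2}\,e_i .
\end{equation}
Each $\eta_a$ has variance $1/N$ and cross moments vanish, so $\sum_i\omega_i\E[w^{(i)}w^{(i)\top}]\preceq I$. The $\eta_a$ are independent, with differential entropy $\frac12\log(12/N)$. Given $(M,Gw^{(i)},\Theta)$, the differential entropy of $\eta_a$ is at most $\frac12\log(2\pi e\tau_{i,a})$. Lemma~\ref{lem:bl}, applied conditionally on $\Theta$, therefore gives
\begin{equation}\label{eq:basic}
H(M\mid\Theta)\ge\frac12\sum_{i\in J}\sum_{a\le\ell}\omega_i\log\frac{6}{\pi eN\tau_{i,a}} .
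\end{equation}

Now take $\omega_i=\lambda_i/(\lambda_i+t)$, so that $N\ge3\ell$ for large $D$, and $Q=\frac13\sum_{i\in J}\lambda_i\Law(w^{(i)})$. Condition \eqref{eq:dom} holds because $\sum_J\lambda_i/(3N)\le(\lambda_{\ell+1}+t)/3<\lambda_\ell$. For a scheme with error at most $t/12$, \eqref{eq:red} with $t'=0.085t$ gives $\sum_{i,a}\lambda_i\tau_{i,a}\le0.255\,\ell t$. By Jensen's inequality,
$$\sum_{i,a}\frac{\omega_i}{N\ell}\log\frac{N\tau_{i,a}(\lambda_i+t)}t\le\log0.255 .$$
Since $6/(0.255\pi e)>e$, \eqref{eq:basic} yields
$$(B+\ell)\log2\ge\frac\ell2\sum_{i\in J}\omega_i\Big(1+\log\Big(1+\frac{\lambda_i}t\Big)\Big)\ge\frac\ell2\sum_{i\in J}\log\Big(1+\frac{\lambda_i}t\Big),$$
where the last step uses $\log(1+x)\le x$. Let $D\to\infty$.

\paragraph{(ii)} The argument above loses a constant because the decoder can profit from shrinking toward the center of a cluster. We remove this gain by adding a much larger random offset, which is hidden from the decoder but conditioned on in the analysis.

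\emph{Step 1: construction.} It suffices to obtain the factor $1-10\eps$ for $\eps<1/10$. Choose an integer $p\ge1/\eps$ for which Lemma~\ref{lem:sphere} holds, and take $K\ge\max(p+1,4/\eps^2)$. Define $h=(p+1)\ell$, $J=\{h+1,\ldots,D\}$ and
$$\omega_i=\frac{\lambda_i}{\lambda_i+t},\qquad N=\sum_{i\in J}\omega_i,\qquad s_i=\frac{\omega_i}N,\qquad\rho^2=\frac p{\eps N}.$$
We have $\Ne(\lambda_{K\ell})\ge\Ne(\lambda_h)\ge\frac12(h+\sum_{i>h}\lambda_i/\lambda_h)$, and $N\ge\Ne(t)-2h$ for large $D$. The hypothesis thus gives
\begin{equation}\label{eq:Nbig}
N\ge\eps^{-2}\Big(h+\sum_{i>h}\lambda_i/\lambda_h\Big),\qquad\ell\rho^2\le\eps,\qquad ps_i=\eps\omega_i\rho^2\le\eps\rho^2 .
\end{equation}
Split the first $h$ coordinates into $\ell$ blocks of size $p+1$, with coordinate $a$ in block $a$. Independently across blocks, let $b^a$ be uniform on the sphere of radius $\rho$ in block $a$. Given $b^a$, let $\eta^{i,a}$ be uniform on the sphere of radius $\sqrt{ps_i}$ in the $p$-dimensional orthogonal complement of $b^a$ in that block. Set
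$$w^{(i)}=\sum_{a\le\ell}(b^a+\eta^{i,a})+r_ie_i,\qquad r_i=\sqrt{1-\ell(\rho^2+ps_i)},\qquad Q=(1-\eps)\sum_{i\in J}\lambda_i\Law(w^{(i)}).$$
The second moment matrix of $Q$ is diagonal. Its $i$th entry is less than $\lambda_i$ for $i\in J$, and each of its first $h$ entries is at most $\frac2{\eps N}\sum_J\lambda_i\le2\eps\lambda_h$. So \eqref{eq:dom} holds, and \eqref{eq:red} with $t'=(1+\eps)t$ gives
\begin{equation}\label{eq:budget}
\sum_{i,a}\lambda_i\tau_{i,a}\le(1+3\eps)\ell t .
\end{equation}

\emph{Step 2: total information.} Condition on $V=(\Theta,(b^a,Gb^a)_{a\le\ell})$. The restriction of $G$ to the orthogonal complement of the $b^a$ is still standard Gaussian. The unit vectors
$$y_i=\Big(\sum_a\eta^{i,a}+r_ie_i\Big)\Big/\sqrt{1-\ell\rho^2}$$
lie in this complement and are conditionally independent of $(G,M)$. Since $\sum_is_i=1$, we have $(1-\eps)\sum_i\E[y_iy_i^\top\mid V]\preceq I$. Let $Z_i=(M,Gy_i)$, and let $\xi_{i,a}$ be the $a$th coordinate of $\eta^{i,a}$. For each $i$, the $\xi_{i,a}$ are independent given $V$. Lemma~\ref{lem:bl} gives
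\begin{equation}\label{eq:total}
H(M\mid\Theta)\ge(1-\eps)\sum_{i,a}I(\xi_{i,a};Z_i\mid V).
\end{equation}

\emph{Step 3: information for one cluster and one component.} Fix $(i,a)$ and drop these indices. Let $\zeta$ be the $a$th coordinate of $b+\eta$, so that $\zeta=b_a+\xi$. Let $\widehat\zeta=\widehat w_a(Gw^{(i)})$, which is a function of $(Z,V)$, and put $\chi=\zeta-\widehat\zeta$. Thus $\E\chi^2=\tau$. Rotation invariance within the block gives
$$\E[\eta\mid b+\eta]=\theta(b+\eta),\qquad\theta:=\frac{ps}{\rho^2+ps}\le\eps\omega_i,\qquad\bar s:=\E\xi^2=\frac{ps}{p+1}=\theta\,\E\zeta^2 .$$
Hence $\nu:=\xi-\theta\zeta$ has mean zero given $(w^{(i)},G,M,\Theta)$. In particular, $\E[\nu\chi]=0$ and $\E\nu^2=(1-\theta)\bar s$.

The variable $b_a-(1-\theta)\widehat\zeta=(1-\theta)\chi-\nu$ is a function of $(Z,V)$. Its best multiple estimates $\chi$ with mean squared error $(1/\tau+(1-\theta)/\bar s)^{-1}$. Since $\xi-\chi=\widehat\zeta-b_a$ is also a function of $(Z,V)$,
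\begin{equation}\label{eq:mmse}
\frac{\bar s}{\E\Var(\xi\mid Z,V)}\ge1-\theta+\frac{\bar s}\tau .
\end{equation}
Given $V$, the variable $\xi$ is a multiple of a coordinate of a uniform point on $S^{p-1}$, with variance $s_V\le s$ and $\E s_V=\bar s$. Let $m_V=\E[\Var(\xi\mid Z,V)\mid V]\le s_V$. Lemma~\ref{lem:sphere} and the log-sum inequality give
$$I(\xi;Z\mid V)\ge\frac{1-\eps}2\E\log\frac{s_V}{m_V}\ge\frac{1-\eps}{2s}\E\Big[s_V\log\frac{s_V}{m_V}\Big]\ge\frac{1-\eps}2\cdot\frac{\bar s}s\log\frac{\bar s}{\E m_V}.$$
We have $1-\eps\le\bar s/s\le1$ and $\log(1-\theta+\bar s/\tau)\ge(1-\eps)\log(1+s/\tau)-2\theta$. Using \eqref{eq:mmse} and restoring the indices,
\begin{equation}\label{eq:one}
I(\xi_{i,a};Z_i\mid V)\ge\frac{(1-\eps)^3}2\log\Big(1+\frac{s_i}{\tau_{i,a}}\Big)-\eps\omega_i .
\end{equation}

\emph{Step 4: summation.} The function $\tau\mapsto\log(1+s_i/\tau)$ is convex. Its tangent at $\tau_i^*=t/(N(\lambda_i+t))$ gives
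$$\log\Big(1+\frac{s_i}\tau\Big)\ge\log\Big(1+\frac{\lambda_i}t\Big)-\frac{N\lambda_i}t(\tau-\tau_i^*),\qquad\text{where }\sum_{i\in J}\lambda_i\tau_i^*=t .$$
Let $\Gamma=\sum_J\log(1+\lambda_i/t)\ge N$. Combining this with \eqref{eq:budget}, \eqref{eq:total} and \eqref{eq:one},
$$(B+\ell)\log2\ge(1-\eps)\,\ell\Big[\frac{(1-\eps)^3}2(\Gamma-3\eps N)-\eps N\Big]\ge(1-9\eps)\frac{\ell\,\Gamma}2 .$$
Since $\Gamma\ge\eps^{-2}$ by \eqref{eq:Nbig}, we obtain $B\log2\ge(1-10\eps)\ell\,\Gamma/2$. Let $D\to\infty$.\qed

\subsection{Proofs of Corollaries~\ref{cor:exact} and~\ref{cor:decay}}\label{sec:cor}
Apply Theorem~\ref{thm:upper} to EKPCA with parameter $t-C/(n\Delta^2)-4/n$. By \eqref{eq:ekpca}, the error is at most $t$. If $t\to0$ and $nt\to\infty$, the size is at most $(1+o(1))\ell\gamma(t)$ by \eqref{eq:elem}. An encoder that knows $\Pb$ may take $n$ as large as it likes, so this bounds $B_k(t)$, also for growing $\ell$.

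For fixed $\ell$ and $\lambda$, all eigenvalues are positive, so $\Ne(t)\to\infty$ and $\gamma(t)/\log(1/t)\to\infty$. Hence Theorem~\ref{thm:lower}(ii) applies for small $t$, and the first $K\ell$ terms of $\gamma(t)$ are negligible. The claims for error $O(1/n)$ follow from Theorem~\ref{thm:upper} with $t=1/n$, the lower bound just proved, and \eqref{eq:elem}.

Under polynomial decay, comparison with an integral gives $\Ne(t)\asymp t^{-1/\alpha}$ and
$$\sum_i\log\Big(1+\frac{\lambda_i}t\Big)\sim\Big(\frac At\Big)^{1/\alpha}\int_0^\infty\log(1+x^{-\alpha})\,dx=\Big(\frac At\Big)^{1/\alpha}\frac\pi{\sin(\pi/\alpha)} .$$
If $t/\lambda_\ell\to0$, then $\ell t^{1/\alpha}\to0$. So $\Ne(\lambda_{K\ell})\asymp K\ell=o(\Ne(t))$, and the terms $i\le K\ell$ correspond to a vanishing interval of integration. Under exponential decay, the sum equals $\sum_i(\log(1/t)-\tau i)_++O(\log(1/t))\sim\log^2(1/t)/(2\tau)$.\qed

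\subsection{Proof of Proposition~\ref{pro:gauss}}\label{sec:gauss}
By rescaling the data, assume $\sigma=1$. Write $k_x=k(\cdot,x)$, so that $\|k_x-k_y\|_\Hk\le\|x-y\|$. On the unit sphere, $k(x,y)=e^{\langle x,y\rangle-1}$. Let $N$ be a large integer, $D=N+1$ and $\varepsilon=N^{1-\alpha}$. Take the clusters \eqref{eq:cluster} with $\ell=1$ and $\omega_i=1$. Let $Q$ be the symmetrization of $(1-\varepsilon)\delta_{e_1}+\frac\varepsilon N\sum_i\Law(w^{(i)})$.

\emph{The first component.} The covariance operator of $Q$ is within $O(\varepsilon)$ of $f\otimes f$, where $f=(k_{e_1}-k_{-e_1})/2$. On the sphere, $f(w)=e^{-1}\sinh w_1$. Thus the first gap is bounded below, and $\phi_1=f/\|f\|_\Hk+O(\varepsilon)$ in $\Hk$. The measure $Q$ is invariant under reflection of the first coordinate, so $\phi_1$ is even or odd under it. Being close to a multiple of $f$, it is odd. Comparing $w$ with its reflection gives $|\phi_1(w)-f(w)/\|f\|_\Hk|\le C\varepsilon|w_1|$. Therefore, uniformly on the clusters,
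\begin{equation}\label{eq:lin}
\phi_1(w)=c_1w_1(1+o(1))\quad\text{as }N\to\infty,\qquad c_1:=1/(e\|f\|_\Hk).
\end{equation}
Let $\Pb_G$ be the image of $Q$ under the map $x(\cdot)$ of Section~\ref{sec:lower}. As $\delta\to0$, $k(x(w),x(w'))\to k(w,w')$ uniformly in $w,w'$ and $G$. The corresponding operators on $L^2_0(Q)$ converge in norm, and so do their eigenvalues and first principal components.

\emph{The spectrum.} On the sphere, $k$ has the feature map $e^{-1/2}\bigoplus_{j\ge0}w^{\otimes j}/\sqrt{j!}$. Let $\Psi(w)$ omit the constant term. The covariance is dominated by $\int\Psi\otimes\Psi\,dQ$. The vectors $\Psi(\pm e_i)$ have norm at most one and are orthogonal for different $i$, and $\|\Psi(\pm w^{(i)})-\Psi(\pm e_i)\|^2\le6/N$. So the clusters contribute an operator of norm at most $14\varepsilon/N$, and the points $\pm e_1$ contribute one of rank two. For small $\delta$, it follows that $\lambda_3(\Pb_G)\le15N^{-\alpha}$.

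The support of $\Pb_G$ consists of two points and $2N$ great-circle arcs of length $O(N^{-1/2})$. Along a great circle parametrized by arc length $\vartheta$, the $q$th derivative of $k_x$ has squared norm $|\partial_\vartheta^{2q}e^{\cos\vartheta-1}|_{\vartheta=0}\le C(2q)!$, by Cauchy's estimate. By Taylor's theorem, the image of each arc is within $(C/\sqrt N)^q$ of a $q$-dimensional subspace. Hence $\lambda_{2Nq+3}(\Pb_G)\le\varepsilon(C/N)^q$ for all $q\ge1$. For large $N$, these bounds give $\lambda_i(\Pb_G)\le Ai^{-\alpha}$ for all $i$, with $A$ depending only on $\alpha$.

\emph{The lower bound.} Take $N=\lfloor(c_1^2/(30t))^{1/\alpha}\rfloor$, and run a scheme of size $B$ and error at most $t$ on $\Pb_G$. Define $M$ and $\widehat w_1$ as in Section~\ref{sec:lower}, dividing by $c_1$ before clipping. The first eigenfunction is again odd under $x\mapsto-x$, by the argument above. For small $\delta$ and large $d$, \eqref{eq:lin} gives
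$$\frac1N\sum_i\tau_{i,1}\le\frac{3t}{c_1^2\varepsilon}+\frac{o(1)}N\le\frac{0.2}N .$$
Then \eqref{eq:basic} and Jensen's inequality give $(B+1)\log2\ge N/2$.\qed

\subsection{Proof of Corollary~\ref{cor:er}}\label{sec:er}
\emph{Upper bound.} The function $\mathcal S$ is a continuous quartic polynomial in $\mu$, minimized at $\psi=(\psi_a)_{a\le\ell}$. Its excess is therefore $O(\sum_a\|\mu_a-\psi_a\|^2)$ near $\psi$. Take a scheme with error $ct$. Append the signs and the means of the $g_a$, rounded to accuracy $\sqrt{ct}$, and let $\mu_a$ be the centered $g_a$ divided by $\pm\sqrt{\lambda_a}$. In the scheme of Theorem~\ref{thm:upper}, these means have bounded second moments, so they cost $O(\log(1/t))$ expected bits. Markov's inequality completes the bound.

\emph{Lower bound.} Let $\Pi$ be the orthogonal projection onto the span of the $\mu_a$. Then $\mathcal S(\mu)=\tr((I-\Pi)T^2)+\|(\Pi-P_\mu)T\|_{HS}^2$. As $\Pi$ has rank at most $\ell$, we have $\sum_{i>\ell}\|\Pi\psi_i\|^2\le\sum_{a\le\ell}\|(I-\Pi)\psi_a\|^2$. It follows that
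$$\mathcal S(\mu)-\sum_{i>\ell}\lambda_i^2\ge(\lambda_\ell^2-\lambda_{\ell+1}^2)\sum_{a\le\ell}\|\psi_a-P_\mu\psi_a\|^2 .$$
If the left side is at most $t$ and $t$ is small, the $\Pi\psi_a$ form a nearly orthonormal basis of the range of $\Pi$, which $P_\mu$ nearly fixes. So $\|\mu_b\|^2\le\|P_\mu\|\le2$. Appending the $\ell^2$ numbers $\langle\mu_b,\psi_a\rangle$, rounded to accuracy $\sqrt t$, lets the decoder form $g$ with $\Lo(g)\le Ct$. Reporting the first success among independent runs, as in Remark~\ref{rem:main}(ii), at most doubles the expected length, apart from $O(1)$ bits. Thus $B_{\rm lin}(Ct)\le2B+O(\log(1/t))$, and Corollary~\ref{cor:exact} applies.\qed

\subsection{Proof of Theorem~\ref{thm:stream}}\label{sec:stream}
We may assume $\bar\gamma\le1/t$. Put $L=\lceil\log^2(1/t)\rceil$, $u=t/L^9$ and $m=\lceil C_0(L^9\bar\gamma+\log(1/u))\rceil$, for a large constant $C_0$. By \eqref{eq:elem}, $m\ge C_0\Ne(u)/2$, and $m=O(1/u)$. The stream is read in pairs $Y=(X,X')$. We write $g[Y]=(g(X)-g(X'))/\sqrt2$, so that $\E g[Y]^2=\|g\|_\Pb^2$. Functions are stored as combinations of $m$ fixed features. Fresh features are used to apply $T$ without bias.

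\emph{Step 1: the fixed features.} Let $z^0=m^{-1/2}(W_1,\ldots,W_m)$. Let $z(x)=z^0(x)$ if $\|z^0(x)\|\le2$, and $z(x)=0$ otherwise. The operator $T_m=\frac1m\sum_jW_j\otimes W_j$ on $L_0^2(\Pb)$ is a Gaussian sample covariance with mean $T$. Lemma~\ref{lem:kl}, applied to $(T+u)^{-1/2}W_j$, shows that $T_m+u\succeq(T+u)/2$ with probability at least $0.98$. On this event, for every $f\in\Hk$,
$$\min_\beta\big\{\|\beta^\top z^0-f\|_\Pb^2+u\|\beta\|^2\big\}=u\langle\mathfrak If,(T_m+u)^{-1}\mathfrak If\rangle\le2u\|f\|_\Hk^2 .$$
A chi-squared tail bound gives $\E\|z(X)-z^0(X)\|^2\le Ce^{-cm}\le u^2$. Since $\|\mathfrak I^*\|\le1$, with probability at least $0.97$ we have
\begin{equation}\label{eq:approx}
\min_\beta\big\{\|\beta^\top z-Tg\|_\Pb^2+u\|\beta\|^2\big\}\le Cu\|g\|_\Pb^2\qquad\text{for all }g\in L^2_0(\Pb).
\end{equation}
Fix such features. Put $A=\E[z[Y]z[Y]^\top]+uI$. Then $\|z[Y]\|^2\le8$ and $\E\|z[Y]\|^2_{A^{-1}}\le m$.

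\emph{Step 2: applying $T$.} Suppose that the algorithm can evaluate $g$. Let $f=\mathfrak I^*g$, and let $\beta^*$ be the minimizer in \eqref{eq:approx}. The objective there exceeds its minimum by $\mathcal E:=\|\beta-\beta^*\|_A^2$. We improve a current vector $\beta$ in two stages.

The first stage estimates $r=A(\beta^*-\beta)=\E[z[Y](f[Y]-\beta^\top z[Y])]-u\beta$. In one \emph{epoch}, take $m$ fresh Gaussian features $W'_j$, read $m$ pairs, and accumulate
$$c_j=\frac1m\sum_{i\le m}W_j'[Y_i]\,g[Y_i],\qquad\text{which defines}\qquad\tilde f=\frac1m\sum_{j\le m}c_jW_j' .$$
Given these pairs, $\tilde f$ has mean $\bar f=\frac1m\sum_iv(Y_i)g[Y_i]$, where $v(Y)=(k(\cdot,X)-k(\cdot,X'))/\sqrt2$. For each fixed pair $y$, the conditional variance of $\tilde f[y]$ is at most $4\|\bar f\|_\Hk^2/m$. Also $\E\bar f=f$ and $\E\|\bar f-f\|_\Hk^2\le2\|g\|_\Pb^2/m$. Thus
\begin{equation}\label{eq:label}
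\E\tilde f[y]=f[y],\qquad\Var\tilde f[y]\le C\|g\|_\Pb^2/m\qquad\text{for every }y .
\end{equation}
To finish the epoch, average $z[Y](\tilde f[Y]-\beta^\top z[Y])-u\beta$ over $m$ further pairs. This average is unbiased for $r$. Its mean given $\tilde f$ is within $\|\tilde f-f\|_\Pb$ of $r$ in the $A^{-1}$-norm. By \eqref{eq:label} and \eqref{eq:approx}, its mean squared error in that norm is at most
$$\frac{C\|g\|_\Pb^2}m+\frac1m\Big(\frac8u\|f-\beta^\top z\|_\Pb^2+m\cdot\frac{C\|g\|_\Pb^2}m\Big)\le\frac C{mu}\big(\mathcal E+u\|g\|_\Pb^2\big).$$
Averaging $\lceil100C/(mu)\rceil$ epochs uses $O(1/u)$ pairs and gives $\widehat r$ with $\E\|\widehat r-r\|_{A^{-1}}^2\le(\mathcal E+u\|g\|_\Pb^2)/100$.

The second stage approximates $b^*=A^{-1}\widehat r$. With fresh pairs and $A_j=z[Y_j]z[Y_j]^\top+uI$, iterate $b_{j+1}=b_j-\kappa(A_jb_j-\widehat r)$ from $b_0=0$. Since $\E A_j=A$ and $\E A_j^2\preceq9A$, for $\kappa\le1/18$ we have, given the past,
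$$\E\|b_{j+1}-b^*\|^2\le\|b_j-b^*\|^2-\kappa\|b_j-b^*\|_A^2+18\kappa^2\|b^*\|_A^2 .$$
Sum this inequality and use $\|b^*\|^2\le\|b^*\|_A^2/u$. The average $\bar b$ of the first $n_0$ iterates satisfies, given $\widehat r$,
$$\E\|\bar b-b^*\|_A^2\le\Big(\frac1{\kappa n_0u}+18\kappa\Big)\|b^*\|_A^2\le\frac{\|b^*\|_A^2}{100}$$
for a small constant $\kappa$ and $n_0=O(1/u)$.

Replace $\beta$ by $\beta+\bar b$. Its error is $(\bar b-b^*)+A^{-1}(\widehat r-r)$, so the new $\mathcal E$ has expectation at most $\mathcal E/2+u\|g\|_\Pb^2$. At $\beta=0$ we have $\mathcal E\le\|g\|_\Pb^2$. After $O(\log(1/u))$ repetitions, we therefore obtain $g'=\beta^\top z$ with
\begin{equation}\label{eq:oracle}
\E\big[\|g'-Tg\|_\Pb^2+u\|\beta\|^2\big]\le Cu\|g\|_\Pb^2 .
\end{equation}

\emph{Step 3: subspace iteration.} From here on, constants depend on $\ell$ and $\Delta$. Start with independent Gaussian features $g_1,\ldots,g_\ell$. Repeat the following $L$ times. Compute each $g_a'$ by Step 2, estimate the covariance matrix of $(g_a')_a$ from $\lceil1/u\rceil$ fresh pairs, and let the new $(g_a)_a$ be the result of Gram--Schmidt orthonormalization with respect to this estimate.

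While the $\|g_a\|_\Pb$ stay bounded, \eqref{eq:oracle} and Markov's inequality show that an iteration has $\|g'_a-Tg_a\|_\Pb\le L\sqrt u$ and $\|\beta\|\le L$, except with probability $O(L^{-2})$. Then $|g_a'|\le2L$, so the covariance entries are estimated within $L^3\sqrt u$, again except with probability $O(L^{-2})$. Hence, with probability $1-o(1)$, all these errors are at most $\delta:=L^4\sqrt u$ in every iteration.

Let $\vartheta_a$ be the largest principal angle between $\operatorname{span}(g_1,\ldots,g_a)$ and $\operatorname{span}(\psi_1,\ldots,\psi_a)$. Initially, the $\langle g_a,\psi_b\rangle$ are independent $N(0,\lambda_b)$ variables. So with probability at least $0.97$, all $\tan\vartheta_a\le C$ and the covariance matrix of $(g_a)_a$ has its spectrum in $[1/C,C]$. Under these conditions, one iteration gives
$$\tan\vartheta_a'\le\frac{\lambda_{a+1}\sin\vartheta_a+O(\delta)}{\lambda_a\cos\vartheta_a-O(\delta)}\le(1-\Delta)\tan\vartheta_a+O(\delta),$$
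and the covariance matrix of $(g_a')_a$ is bounded below. Gram--Schmidt preserves the nested spans and produces covariance $I+O(\delta)$. For small $t$, both conditions therefore persist.

After $L$ iterations, every $\tan\vartheta_a$ is $O(\delta)$, so $g_a=\pm\psi_a+O(\delta)$. One more application of Step 2 and one more covariance estimate give $\tilde\lambda_a=\|Tg_a\|_\Pb+O(\delta)=\lambda_a+O(\delta)$. The output $(\tilde\lambda_a^{1/2}g_a)_a$ has error $O(\delta^2)=O(t/L)\le t$.

\emph{Step 4: resources.} The algorithm reads $O(Lu^{-1}\log(1/u))=\tilde O(1/t)$ points and stores $O(m)$ numbers. By the moment bounds above and a union bound, all stored numbers are at most $u^{-C}$ in absolute value with probability $1-o(1)$. Each stage consists of running sums, or of an affine recursion whose linear part $I-\kappa A_j$ is a contraction, and the orthonormalizations are well conditioned. Keeping $O(\log(1/u))$ bits per number thus perturbs the output of each stage by at most $u^2$, which is absorbed in the preceding bounds. The working memory is $O(m\log(1/u))=\tilde O(\bar\gamma)$ bits.\qed

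\appendix
\section{Technical Results}
The first lemma is a consequence of the geometric Brascamp--Lieb inequality in entropy form \citep{CC09}. We include the standard semigroup proof.

\begin{appxlem}\label{lem:bl}
Let $G$ be a $d\times D$ standard Gaussian matrix and $M$ a discrete random variable. Let $(y_i)_{i\in J}$ be finitely many random unit vectors in $\R^D$, each independent of $(G,M)$. If $\omega_i\ge0$ and $\sum_i\omega_i\E[y_iy_i^\top]\preceq I$, then
$$\sum_i\omega_i\,I(y_i;M,Gy_i)\le H(M).$$
\end{appxlem}
\begin{proof}
The vector $Gy_i$ is standard Gaussian and independent of $y_i$. Since $M$ is also independent of $y_i$,
$$I(y_i;M,Gy_i)=I(y_i;M\mid Gy_i)\le I(M;y_i,Gy_i)=I(M;Gy_i\mid y_i).$$
Fix a value of $M$. Let $\varrho$ be the conditional density of $G$ relative to the standard Gaussian measure; it is bounded. Let $\varrho_s$ be its image under the Ornstein--Uhlenbeck semigroup, let $G_s$ have density $\varrho_s$, and put $\Xi_s=\nabla\log\varrho_s(G_s)\in\R^{d\times D}$. By de Bruijn's identity, the conditional law of $G$ has relative entropy $\int_0^\infty\E\|\Xi_s\|_{HS}^2\,ds$.

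For a fixed unit vector $y$, the law of $G_sy$ follows the Ornstein--Uhlenbeck semigroup on $\R^d$, and its relative score is $\E[\Xi_sy\mid G_sy]$. So the conditional law of $Gy$ has relative entropy at most $\int_0^\infty\E\|\Xi_sy\|^2ds$. By assumption, $\sum_i\omega_i\E_{y_i}\|\Xi y_i\|^2\le\|\Xi\|_{HS}^2$ for every matrix $\Xi$. Integrating over $s$ and averaging over $M$ gives $\sum_i\omega_iI(M;Gy_i\mid y_i)\le I(M;G)\le H(M)$.
\end{proof}

\begin{appxlem}\label{lem:sphere}
For every $\eps\in(0,1)$ and all sufficiently large $p$, the following holds. If $\xi$ is a nonzero multiple of a coordinate of a uniform point on $S^{p-1}$, then for every random element $Z$,
$$I(\xi;Z)\ge\frac{1-\eps}2\log\frac{\Var\xi}{\E\Var(\xi\mid Z)} .$$
\end{appxlem}
\begin{proof}
Assume $\Var\xi=1$, and write $\E\Var(\xi\mid Z)=e^{-x}$. The product of $\xi$ with an independent $\sqrt{\chi^2_p/p}$ is standard normal. Hence the even moments of $\xi$ are at most the normal ones, and $\E e^{s\xi}\le e^{s^2/2}$. The variational formula for relative entropy gives
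$$I(\xi;Z)\ge\tfrac12\E\big(\E[\xi\mid Z]\big)^2=\tfrac12(1-e^{-x}),$$
which proves the claim for $x\le2\eps$.

The density of $\xi$ is proportional to $(1-y^2/p)_+^{(p-3)/2}$. By dominated convergence, its differential entropy is at least $\frac12\log(2\pi e)-\eps^2$ for large $p$. The Gaussian maximum entropy bound then gives $I(\xi;Z)\ge x/2-\eps^2$, which proves the claim for $x\ge2\eps$.
\end{proof}

\section{Supplementary Results}
\begin{appxlem}[\citealp{LE18}]\label{lem:sim}
Let $Q\ll P$ be probability measures on a Polish space, and let $\Theta_1,\Theta_2,\ldots$ be independent with law $P$. Using independent auxiliary randomness, one can select an index $j$ such that $\Theta_j\sim Q$ and $\E\log_2j\le\KL(Q\|P)/\log2+2$.
\end{appxlem}

\begin{appxlem}[\citealp{KL17}]\label{lem:kl}
Let $Z_1,\ldots,Z_m$ be independent centered Gaussian vectors in a separable Hilbert space, with covariance $S\preceq I$. Then, in operator norm,
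$$\E\Big\|\frac1m\sum_jZ_j\otimes Z_j-S\Big\|\le C\Big(\sqrt{\frac{\tr S}m}+\frac{\tr S}m\Big).$$
\end{appxlem}

\end{document}
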